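# No Initialization Makes EM Sample-Optimal in the Naive Bayes Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-sample EM in the balanced two-class Naive Bayes model with binary features. Our models have one feature of constant strength and $n$ weak features whose squared means sum to $s\to0$, with no weak feature contributing more than half of $s$. For every sample size $n\ll N\ll n^2$, we give such a model on which a polynomial-time estimator is consistent, while maximum likelihood and EM from every initialization, including the true parameters, have constant error. When $N\gg n$ and $ns\to\infty$, EM requires $N\gg n/s$ for consistency. Started at the truth, it has a sharp phase transition at that scale, and we compute its limit exactly. The optimal sample size for estimating the strong feature is $\Theta(s^{-2}+(n/s^2)^{2/3})$, which is then smaller by a factor of order $(ns)^{1/3}$. The same results hold for the weight of an unbalanced symmetric mixture of two Gaussians.

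## 1 Introduction

When the *Expectation-Maximization (EM)* algorithm [DLR77] fails on a correctly specified model, the usual explanation is a bad starting point [JZB+16, ZZX+26]. The usual remedy is to compute a better one. For the Naive Bayes model, Daskalakis, Tzamos and Zampetakis [DTZ18] do this with EM itself, by running it on small iterates. They analyze their "Power Pretrained EM" for binary features with equal means, give a finite-sample error bound of $O(n/\sqrt N)$, and study unequal means experimentally.

One may hope that this approach extends to unequal means with an optimal number of samples. For symmetric mixtures of two Gaussians with known weights, EM is minimax optimal up to logarithms, however weak the signal [WZ21, WB22]. For the Naive Bayes models used in crowdsourcing, spectrally initialized EM is nearly optimal once the sample is large enough [ZCZJ16]. Even the slow rates of EM in [DHK+20] come with a matching minimax bound.

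We show that no such extension exists. With unequal means, EM can need polynomially more samples than the best estimator, and no pretraining helps, because the sample EM map has no fixed point near the truth. Maximum likelihood is known to fail in some models whose dimension is proportional to the sample size [NS48, SC19]. In our example the sample size can be almost the square of the dimension.

**Our Results.** We write the feature means as $\mu=(a,\nu)$, where $a$ belongs to the strong feature and $\nu\in\mathbb R^n$ to the weak ones. We put $s=\|\nu\|^2$ and assume that $\max_j\nu_j^2\le s/2$.

**Theorem 1 (Failure from Every Initialization).** *Let $n\ll N\ll n^2$ and $\mu=(1/2,N^{-1/2},\dots,N^{-1/2})$. With probability tending to one, every limit point of EM from every initialization, and every maximum likelihood estimate, is at distance at least $1/2-o(1)$ from both $\mu$ and $-\mu$. The estimator of Section 4 has expected error $O(\sqrt{n/N}+\sqrt N/n)=o(1)$.*

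This is one case of an exact description of the bias of EM.

**Theorem 2 (Phase Transition).** *Fix $a\in(0,1)$, and let the weak features have equal strength, with $1/n\ll s\ll1$. Suppose that $N\gg n$ and $a^2sN/n\to\alpha<\infty$. If EM starts at the true parameters, then with probability tending to one its estimate of $a$ settles within $o(1)$ of*
$$\ell_\alpha=\begin{cases}0,&\alpha\le1,\\[2pt] a\sqrt{\dfrac{\alpha^2-1}{\alpha^2-a^2}},&\alpha>1.\end{cases}\tag{1.1}$$

Note that $\ell_\alpha<a$ for every finite $\alpha$. The data determine $a$ much earlier.

**Theorem 3 (Optimal Sample Size).** *For large $n$ and small $s$, estimating $a\in[1/4,3/4]$ within $1/8$, over models whose weak features have total strength between $s$ and $1$, takes $\Theta(s^{-2}+(n/s^2)^{2/3})$ samples. The upper bound is attained in polynomial time.*

Theorems 1–3 follow from Theorem 4 in Section 3 and Theorem 5 in Section 4. The closest earlier minimax result is that of Bonald and Combes [BC17]. Their hard instance has one strong and two weak features, and the term $s^{-2}$ is essentially their bound. When the weak signal is evenly spread, their upper bound requires more than $(n/s)^2$ samples.

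In Section 5 we carry both results over to a Gaussian mixture with unknown weight. Weinberger and Bresler [WB22] left open how much separation is needed to estimate its weight and mean jointly. For weights bounded away from $0$, $1/2$ and $1$, we determine the separation needed to estimate the weight when the mean is unknown. When $n\ll N\ll n^2$, we also determine the larger separation that EM needs.

## 2 Preliminaries

We use the binary model of [DTZ18], with features indexed by $0,\dots,n$. A class $Z\in\{\pm1\}$ is drawn uniformly. Given $Z$, the features $x_i\in\{\pm1\}$ are independent with means $Z\mu_i$. Write $\hat{\mathbb E}$ for the average over $N$ independent samples. The sample EM update, equation (8.5) of [DTZ18], is
$$M(\lambda)=\hat{\mathbb E}\big[\tanh\big(\tanh^{-1}(\lambda)\cdot x\big)\,x\big].$$
This map is odd and preserves the open cube $(-1,1)^{n+1}$. An *initialization* is any point of this cube. It may depend on the sample and on $\mu$. Norms are Euclidean or spectral unless marked otherwise.

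Put $y=x_0(x_1,\dots,x_n)$ and $c=x_0Z$. Then $\mathbb Ec=a$, and given $c$ the coordinates $y_j$ are independent with means $c\nu_j$. The sign $x_0$ is uniform and independent of $y$.

For an iterate $\lambda=(\ell,u)$ we write
$$\theta=\tanh^{-1}\ell,\quad \varphi=\tanh^{-1}u,\quad q=1-\ell^2,\quad \kappa=q/\ell^2,\quad h=\varphi\cdot y,\quad T(h)=\tanh(\theta+h).$$

**Lemma 1 (EM Update).** *The next iterate $M(\lambda)=(\ell',u')$ is*
$$\ell'=\hat{\mathbb E}\,T(h),\qquad u'=\hat{\mathbb E}[T(h)\,y].\tag{2.1}$$
*The average sample log-likelihood $L$ satisfies $L(M(\lambda))-L(\lambda)\ge\frac12\|M(\lambda)-\lambda\|^2$.*

*Proof.* Equation (2.1) holds because $\tanh$ is odd. An EM step gains at least as much as the expected complete-data log-likelihood does. The latter gain is the sum over $i$ of the KL divergence between the sign distributions with means $M_i(\lambda)$ and $\lambda_i$. Pinsker's inequality finishes the proof. ∎

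Throughout,
$$\gamma=\frac nN,\qquad \varepsilon=\sqrt{s+\gamma},\qquad H^2=\sum_{j\ne k}\nu_j^2\nu_k^2=s^2-\|\nu\|_4^4 .$$
The assumption $\max_j\nu_j^2\le s/2$ gives $s^2/2\le H^2\le s^2$.

## 3 Limit Points of EM with Finite Samples

Fix $a\in(0,1)$ and let $n\to\infty$ with
$$s\to0,\qquad N/n\to\infty,\qquad \varepsilon^2\sqrt N\to\infty,\qquad a^2H/\gamma\to\alpha\in[0,\infty].\tag{3.1}$$
Since $\varepsilon^2\sqrt N=s\sqrt N+n/\sqrt N$, the third condition holds whenever $ns\to\infty$ or $N\ll n^2$. Define $\ell_\alpha$ by (1.1), with $\ell_\infty=a$.

**Theorem 4.** *Assume (3.1) and fix $\eta>0$. With probability tending to one, all of the following hold.*

1. *For every initialization, every limit point $(\ell,u)$ of EM has $|\ell|$ within $\eta$ of the set $\{0,\ell_\alpha,1\}$. So does every maximizer of $L$ on the closed cube.*
2. *For every initialization and every $t$, we have $|\ell^{(t)}|\le\max(|\ell^{(0)}|,\ell_\alpha)+\eta$.*
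3. *If $\lambda^{(0)}=\mu$, then $|\ell^{(t)}-\ell_\alpha|\le\eta$ for all $t\ge C\varepsilon^{-4}$, where $C=C(a,\alpha,\eta)$. If $\alpha=\infty$, then also $\|\lambda^{(t)}-\mu\|\le\eta$ for those $t$.*

The proof is in Appendices A and B. When $\alpha<\infty$, part 1 shows that every procedure that ends by running EM to convergence is inconsistent. This includes Power Pretrained EM. By part 2, a run that starts from a small iterate cannot be rescued by stopping early.

We explain the idea. EM quickly reaches a curve on which $\ell u\approx\hat{\mathbb E}y$, and then moves slowly along it. We show that the slow motion is
$$\ell'-\ell=\frac q{\ell^3}D(\ell)+o(\varepsilon^4),\qquad D(\ell)=\kappa\,(a^4H^2-\gamma^2)-a^2(1-a^2)H^2.\tag{3.2}$$
With infinitely many samples $\gamma=0$, and $D$ vanishes at $\ell=a$. The term $-\kappa\gamma^2$ is a systematic effect of fitting the sampling noise of the weak features. It pushes $\ell$ toward zero, and once $\gamma\ge a^2H$ it outweighs the signal along the whole curve.

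**Remark.** Theorem 4 does not cover $N=O(n)$. It also does not say which of the three values the maximum likelihood estimate selects.

## 4 The Optimal Number of Samples

Let $\Theta_n(s)$ be the set of $(a,\nu)$ with $1/4\le a\le3/4$, $s\le\|\nu\|^2\le1$ and $\max_j\nu_j^2\le\|\nu\|^2/2$.

Our estimator avoids the bias in (3.2) by using averages over distinct samples, as in the cycle estimators of Kong and Valiant [KV17]. Let $U_2,U_3,U_4$ be the averages, over ordered tuples of distinct samples, of
$$y\cdot y',\qquad y^{\mathsf T}(y'y'^{\mathsf T}-I)y'',\qquad \sum_jy_jy_j'y_j''y_j'''.$$
Their means are $a^2\|\nu\|^2$, $a^2H^2$ and $a^4\|\nu\|_4^4$. Define $\hat a>0$ by letting $\hat a^2$ be $(U_2^2-U_4)/U_3$ clipped to $[1/16,9/16]$, with any value in this interval if $U_3=0$. Set $\hat\mu=(\hat a,\hat{\mathbb E}y/\hat a)$.

**Theorem 5.** *There are absolute constants $C,c_0,s_0,n_0>0$ such that the following holds. Put*
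$$N^*=s^{-2}+(n/s^2)^{2/3},\qquad r=\frac1{s\sqrt N}+\frac n{s^2N^{3/2}}.$$

1. *If $N\ge4$ and $\mu\in\Theta_n(s)$, then $\mathbb E|\hat a-a|\le Cr$ and $\mathbb E\|\hat\mu-\mu\|\le C(\sqrt{n/N}+r)$.*
2. *If $n\ge n_0$, $s\le s_0$ and $N\le c_0N^*$, then every estimator of $a$ errs by at least $1/8$, with probability at least $1/3$, on some $\mu\in\Theta_n(s)$.*

The proof is in Appendix C. The two parts match, since $r\le(N^*/N)^{1/2}+(N^*/N)^{3/2}$. Theorem 1 is the case $s=\gamma$, $\alpha=1/4$ of Theorems 4 and 5.

For an example that does not depend on $N$, take $\mu=(1/2,n^{-5/8},\dots,n^{-5/8})$. Our estimator has error $O(\sqrt{n/N})$ for all $N\ge n$. Every limit point of EM has error at least $1/2-o(1)$ when $n\ll N\le4n^{5/4}$.

In general, for $1/n\ll s\ll1$, the ratio of $n/s$ to $N^*$ has order $(ns)^{1/3}$. The gap closes when $N\ge n^2$, because then $N\gg N^*$ implies $\alpha=\infty$. So the upper limit $n^2$ in Theorem 1 is sharp for this family.

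**Remark.** The estimator need not be told which feature is strong when $s=\|\nu\|^2\to0$ and $N\ge N^*$. Let $R_i=\sum_{j\ne i}(\hat{\mathbb E}x_ix_j)^2-\gamma$. Given the classes and feature $i$, the averages $\hat{\mathbb E}x_ix_j$ are independent and subgaussian, with means $\mu_j\hat{\mathbb E}[Zx_i]$ and variances $(1-\mu_j^2)/N$. Since $Ns\ge n^{2/3}\gg\sqrt{n\log n}$, Bernstein's inequality and a union bound give $R_0=(a^2+o(1))s$ and $\max_{i\ge1}R_i\le(a^2/2+o(1))s$, with probability tending to one.

## 5 Application to Unbalanced Mixtures of Two Gaussians

Suppose now that
$$y\sim\tfrac{1+a}2\,\mathcal N(\nu,I_n)+\tfrac{1-a}2\,\mathcal N(-\nu,I_n),\tag{5.1}$$
with both $a$ and $\nu$ unknown. The joint EM update [WB22, equations (6)–(9)] is (2.1) with $\varphi=u$, on the domain $(-1,1)\times\mathbb R^n$.

**Theorem 6.** *For the model (5.1), Theorem 4 holds with $H=s$, with no condition on $\max_j\nu_j^2$, and with the likelihood maximized over $[-1,1]\times\mathbb R^n$. Moreover, for large $n$ and small $s$, estimating $a\in[1/4,3/4]$ over $s\le\|\nu\|^2\le1$, with error less than $1/8$ and probability more than $2/3$, takes $\Theta(N^*)$ samples.*

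The proof is in Appendix D. For $n\ll N\ll n^2$, the weight can therefore be estimated consistently once $\|\nu\|^2\gg\sqrt n/N^{3/4}$, while EM needs $\|\nu\|^2\gg n/N$.

## A Estimates on the Sample

Assume (3.1), and define
$$b=\hat{\mathbb E}y,\qquad K=\hat{\mathbb E}yy^{\mathsf T}-I,\qquad g=b\cdot y,\qquad A=\|b\|^4,\qquad F=\|b\|_4^4.$$
We write $X\lesssim t$ if $\|X\|_{L^p}\le C_pt$ for every fixed $p$. Conditioning on $c$ shows that $v\cdot y$ has subgaussian norm $O(\|v\|)$ for every fixed $v$. We often use $N^{-1/2}\le\varepsilon/\sqrt n$. Let $\mathbb E_0$ denote expectation over uniform $y\in\{\pm1\}^n$.

**Lemma 2 (Uniform Bounds).** *We have $\|K\|=O_P(\varepsilon)$ and $\sup_{\theta,\varphi}|\hat{\mathbb E}T(h)-\mathbb E_0T(h)|=O_P(\varepsilon)$. Moreover, with probability tending to one, for all $p\in(0,1]$ and all $[0,1]$-valued functions $f$ on the sample with $\hat{\mathbb E}f\le p^2$,*
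$$\|\hat{\mathbb E}[f\,yy^{\mathsf T}]\|\le C\big(\gamma+p\log(e/p)\big).\tag{A.1}$$

*Proof.* The empirical second moment matrix of subgaussian vectors has error $O_P(\sqrt\gamma)$ [Ver18, Theorem 4.7.1], and $\|\mathbb Eyy^{\mathsf T}-I\|\le s$. This bounds $K$.

Empirical probabilities of half-spaces have uniform error $O_P(\sqrt\gamma)$ [Ver18, Theorem 8.3.23]. The function $(1+T(h))/2$ is an average of indicators of half-spaces. The law of $y$ is within total variation $O(\sqrt s)$ of uniform, since given $c$ its $\chi^2$ divergence from uniform is at most $e^s-1$. This gives the second bound.

For a fixed unit vector $v$ and a fixed set $I$ of $k$ samples, $\sum_{r\in I}(v\cdot y_r)^2\le C(k+t)$ with probability at least $1-e^{-t}$. Take $t=3n+2k\log(eN/k)$ and a union bound over $k$, $I$, and a $1/2$-net of size $5^n$. With probability tending to one, all $I$ satisfy
$$\Big\|\sum_{r\in I}y_ry_r^{\mathsf T}\Big\|\le C\big(n+k\log(eN/k)\big).$$
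Apply this to $I=\{f>p\}$, which has at most $pN$ elements. The other samples contribute at most $p\|I+K\|\le2p$. ∎

The next inequality is a standard leave-one-out argument, going back to [RW78].

**Lemma 3 (Leave One Out).** *Let $Z_1,\dots,Z_k$ be independent given a $\sigma$-field, and let $\mathbb E_r$ integrate out $Z_r$ given everything else. Let $f_r$ and $f_r^t$ be square-integrable random vectors, where $f_r^t$ does not depend on $Z_t$. Then*
$$\mathbb E\Big\|\sum_r(f_r-\mathbb E_rf_r)\Big\|^2\le\sum_r\|f_r\|_{L^2}^2+\sum_{r\ne t}\|f_r-f_r^t\|_{L^2}\|f_t-f_t^r\|_{L^2}.$$

*Proof.* Put $\xi_r=(1-\mathbb E_r)f_r$ and $\xi_r^t=(1-\mathbb E_r)f_r^t$. Since $\xi_r^t$ does not depend on $Z_t$, it is orthogonal to $\xi_t$ and to $\xi_t^r$. Hence $\mathbb E\langle\xi_r,\xi_t\rangle=\mathbb E\langle\xi_r-\xi_r^t,\xi_t-\xi_t^r\rangle$. Now use Cauchy–Schwarz and the fact that $1-\mathbb E_r$ is a contraction on $L^2$. ∎

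**Lemma 4 (Moments).** *We have $\|b\|=O_P(\varepsilon)$, $\hat{\mathbb E}|g|^p=O_P(\varepsilon^p)$ for each fixed $p$, and $\|\hat{\mathbb E}[g^2y]\|=O_P(\varepsilon^3)$. Up to errors $o_P(\varepsilon^4)$,*
$$\begin{aligned}A-F&=a^4H^2+2a^2s\gamma+\gamma^2,&\qquad b^{\mathsf T}Kb&=a^2H^2+2a^2s\gamma+\gamma^2,\\ \|Kb\|^2&=a^2s\gamma+\gamma^2,&\hat{\mathbb E}g^3=\hat{\mathbb E}g^4&=3A-2F.\end{aligned}$$

*Proof.* Each coordinate of $b-a\nu$ is $\lesssim N^{-1/2}$. Hence $\|b\|\lesssim\varepsilon$ and $\|b-a\nu\|_4=o_P(\varepsilon)$. By Hölder's inequality, we may replace $b$ by $a\nu$ in any sum $\sum_jb_j^i\nu_j^{4-i}$ at a cost of $o_P(\varepsilon^4)$. Also $\beta:=b\cdot\nu=as+O_P(\varepsilon/\sqrt N)$.

*Step 1: powers of $g$.* The vector $b^r=b-y_r/N$ is independent of sample $y_r$, and
$$g_r=\gamma+b^r\cdot y_r\lesssim\varepsilon.$$
Removing a further sample $t$ from $b^r$ changes $g_r$ by $y_r\cdot y_t/N\lesssim\varepsilon/\sqrt N$. It therefore changes $g_r^p$ by $\lesssim\varepsilon^p/\sqrt N$.

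Let $G_p(v)=\mathbb E(\gamma+v\cdot y)^p$ for a fresh sample $y$. In the same way, $G_p(b^r)-G_p(b)\lesssim\varepsilon^p/\sqrt N$. Lemma 3 with $f_r=g_r^p$ gives
$$\hat{\mathbb E}g^p=G_p(b)+O_P(\varepsilon^p/\sqrt N).$$
By (3.1), the error is $o_P(\varepsilon^4)$ when $p\ge2$.

Given the label $c$ of the fresh sample, $b\cdot y=c\beta+W$, where $W$ is centered. Its second, third and fourth cumulants are
$$\sum_jb_j^2(1-\nu_j^2),\qquad-2c\sum_jb_j^3\nu_j(1-\nu_j^2),\qquad-2\sum_jb_j^4(1-\nu_j^2)(1-3\nu_j^2).$$
Thus $G_1(b)=\gamma+a\beta$, and so $\|b\|^2=\hat{\mathbb E}g=a^2s+\gamma+o_P(\varepsilon^2)$. This gives the formula for $A-F$. Next,
$$G_2(b)=\|b\|^2+\gamma^2+2a\gamma\beta+\beta^2-\sum_jb_j^2\nu_j^2,$$
which gives the formula for $b^{\mathsf T}Kb=\hat{\mathbb E}g^2-\|b\|^2$. Up to $o_P(\varepsilon^4)$, we also have
$$G_3(b)=3(\gamma+a\beta)\|b\|^2-2a\sum_jb_j^3\nu_j=3A-2F,\qquad G_4(b)=3A-2F.$$

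*Step 2: the vector $\hat{\mathbb E}[g^2y]$.* Apply Lemma 3 to $f_r=g_r^2y_r$. Since $\|y_r\|=\sqrt n$, the centered average is $O_P(\varepsilon^2\sqrt\gamma)$.

For the conditional means, fix $v$ and a unit vector $w$, and expand $\mathbb E[(v\cdot y)^2(w\cdot y)\mid c]$ in cumulants. Every term contains a mean or a third cumulant, so the total is $O(\|v\|^2\sqrt s)$. Hence
$$\|\mathbb E_rf_r\|\le C\big(\gamma^2+\gamma\|b^r\|+\|b^r\|^2\sqrt s\big)\lesssim\varepsilon^3.$$

*Step 3: the norm of $Kb$.* Given the labels $c_1,\dots,c_N$, the $n$ columns of the data matrix are independent. Write
$$V_j=(Kb)_j=\hat{\mathbb E}[y_j\,g^{[j]}],\qquad g^{[j]}=\sum_{k\ne j}b_ky_k,$$
where $j,k$ index coordinates. Given the labels and the other columns, $V_j$ is a sum of independent terms. It has mean $\nu_j\hat{\mathbb E}[c\,g^{[j]}]$ and variance $(1-\nu_j^2)\hat{\mathbb E}(g^{[j]})^2/N$, and it is subgaussian at that scale. Since $|\hat{\mathbb E}[c\,g^{[j]}]|\le\|b\|\,\|\hat{\mathbb E}[cy]\|\lesssim\varepsilon^2$, we get
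$$V_j\lesssim v_j:=|\nu_j|\varepsilon^2+\varepsilon/\sqrt N,\qquad\sum_jv_j^2=O(\varepsilon^4),\qquad\max_jv_j=o(\varepsilon^2).$$
The average over $j$ of $|\hat{\mathbb E}(g^{[j]})^2-\hat{\mathbb E}g^2|$ is $O_P(\varepsilon^2/\sqrt n)$. Therefore
$$\sum_j\mathbb E_jV_j^2=\gamma\,\hat{\mathbb E}g^2+o_P(\varepsilon^4)=a^2s\gamma+\gamma^2+o_P(\varepsilon^4).$$

Now apply Lemma 3 to the columns, with $f_j=V_j^2$ and $f_j^k=(V_j-K_{jk}b_k)^2$. The argument above also gives $V_j-K_{jk}b_k\lesssim v_j$. Moreover $K_{jk}\lesssim\rho:=s+N^{-1/2}=o(\varepsilon)$ and $b_k\lesssim w_k:=|\nu_k|+N^{-1/2}$. So $f_j-f_j^k\lesssim\rho v_jw_k$, and the bound in Lemma 3 is
$$O\Big(\sum_jv_j^4+\rho^2\Big(\sum_jv_jw_j\Big)^2\Big)=o(\varepsilon^8).$$
This proves the formula for $\|Kb\|^2$. ∎

## B Proof of Theorem 4

Outside an event of arbitrarily small fixed probability, Lemmas 2 and 4 hold for large $n$ with deterministic $O(\cdot)$ and $o(\cdot)$ bounds. We work on the remaining event, so the rest of the proof is deterministic. We use two consequences of Lemma 2:

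- For every $f$, we have $\|\hat{\mathbb E}[fy]\|\le2(\hat{\mathbb E}f^2)^{1/2}$.
- If $0\le f\le1$ and $\hat{\mathbb E}f=o(1)$, then $\|\hat{\mathbb E}[fyy^{\mathsf T}]\|=o(1)$, by (A.1).

It suffices to prove the theorem for small $\eta$, with $5\eta$ in place of $\eta$. The *strip* is the set of iterates with $\eta\le\ell\le1-\eta$. An iterate is *small* if $\|u\|\le\varepsilon^{1/3}$. Write $\Delta_0=\ell'-\ell$ and $\Delta=u'-u$. Constants may depend on $\eta$, and all estimates are uniform in $\lambda$.

**Lemma 5 (Coarse Dynamics).**

1. *If $\ell\ge0$, then $-O(\varepsilon)\le\ell'\le\ell+O(\varepsilon)$. An iterate in the strip with $\Delta_0\ge-\varepsilon$ is small.*
2. *Put $\varrho=1-\eta^2/2$. At small iterates in the strip,*
$$\Big\|\frac{\partial u'}{\partial u}\Big\|\le\varrho,\qquad\Big\|\frac{\partial u'}{\partial\ell}\Big\|=O(\varepsilon+\|u\|),\qquad\|u'\|\le\|b\|+\varrho\|u\|,\qquad\Delta_0=O(\varepsilon\|u\|+\|u\|^2).$$

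*Proof.* Let $z=\tanh h$, whose law under $\mathbb E_0$ is symmetric. Then
$$\mathbb E_0T(h)=\ell\,\mathbb E_0\frac{1-z^2}{1-\ell^2z^2}\in\big[0,\ \ell-\ell q\,\mathbb E_0z^2\big].$$
The Paley–Zygmund inequality gives $\mathbb E_0z^2=\Omega(\min(1,\|\varphi\|^2))$. With Lemma 2, this proves the bounds on $\ell'$. It also shows that $\Delta_0\ge-\varepsilon$ forces $\|\varphi\|^2=O(\varepsilon)$ in the strip.

For part 2, note that $|T'(h)-q|\le\min(1,|h|)$ and $\hat{\mathbb E}h^2\le2\|\varphi\|^2=o(1)$. Hence
$$\frac{\partial u'}{\partial u}=\hat{\mathbb E}[T'(h)yy^{\mathsf T}]\,\mathrm{diag}\Big(\frac1{1-u_j^2}\Big)$$
has norm at most $q+o(1)\le\varrho$. Likewise $\partial u'/\partial\ell=\hat{\mathbb E}[T'(h)y]/q=b+O(\|u\|)$. The third bound follows because $u'=\ell b$ at $u=0$. Finally, $\Delta_0=q\,\varphi\cdot b+O(\hat{\mathbb E}h^2)$. ∎

**Lemma 6 (Drift).** *At iterates in the strip with $\|u\|=O(\varepsilon)$ and $\|\Delta\|=O(\varepsilon^3)$,*
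$$\Delta_0=\frac q{\ell^3}D(\ell)+O(\varepsilon\|\Delta\|)+o(\varepsilon^4).$$

*Proof.* Put $\delta=\varphi-b/\ell$, so that $h=\bar g+d$ with $\bar g=g/\ell$ and $d=\delta\cdot y$. The function $f=\min(1,|\bar g|+|d|)$ has $\hat{\mathbb E}f=O(\varepsilon)$. Hence
$$\hat{\mathbb E}[d^2f]=o(\|\delta\|^2).\tag{B.1}$$

*Step 1: the weak coordinates.* Write $T(h)=\ell+qh+R(h)$. Since $u=\varphi+O(\varepsilon^3)$, the update (2.1) gives
$$\ell^2\delta=qK\varphi+\hat{\mathbb E}[R(h)y]+O(\varepsilon^3).$$
We have $|R(h)-R(\bar g)|\le|d|f$. By (B.1), replacing $R(h)$ with $R(\bar g)$ costs $o(\|\delta\|)$. Also $R(\bar g)=-\ell q\bar g^2+O(|g|^3)$, so Lemma 4 gives $\hat{\mathbb E}[R(\bar g)y]=O(\varepsilon^3)$. Finally, $K\varphi=Kb/\ell+o(\|\delta\|)$ and $\|Kb\|=O(\varepsilon^2)$. We conclude that
$$\delta=\frac\kappa\ell Kb+o(\varepsilon^2),\qquad\|\delta\|=O(\varepsilon^2).\tag{B.2}$$

*Step 2: the slow direction.* Define
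$$\Psi(h)=\frac\ell q\big(T(h)-\ell\big)-hT(h)+h^2.$$
From (2.1) and $\hat{\mathbb E}h^2=\|\varphi\|^2+\varphi^{\mathsf T}K\varphi$ we get the exact identity
$$\frac\ell q\Delta_0-\varphi\cdot\Delta=\hat{\mathbb E}\Psi(h)+\big(\varphi\cdot u-\|\varphi\|^2\big)-\varphi^{\mathsf T}K\varphi.\tag{B.3}$$
The Taylor expansion of $T$ is
$$T(h)=\ell+qh-\ell qh^2-\tfrac13q(1-3\ell^2)h^3+\tfrac13\ell q(2-3\ell^2)h^4+O(|h|^5).$$
Since $\Psi''$ is bounded, it follows that for all real $h$,
$$\Psi(h)=\frac{2\ell}3h^3+\frac{1-2\ell^2}3h^4+O(|h|^5),\qquad\Psi'(h)=2\ell h^2+O(|h|^3),\qquad\Psi''(h)=O(\min(1,|h|)).$$
Expanding around $\bar g$ gives
$$\hat{\mathbb E}\Psi(h)=\hat{\mathbb E}\Psi(\bar g)+\delta\cdot\hat{\mathbb E}[\Psi'(\bar g)y]+O(\hat{\mathbb E}[d^2f]).$$
The second term is $O(\varepsilon^5)$ by Lemma 4 and (B.2). The third is $o(\varepsilon^4)$ by (B.1).

By Lemma 4, (B.2) and $u_j=\varphi_j-\varphi_j^3/3+O(|\varphi_j|^5)$, the following hold up to $o(\varepsilon^4)$:
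$$\hat{\mathbb E}\Psi(h)=\frac{3A-2F}{3\ell^4},\qquad\varphi\cdot u-\|\varphi\|^2=-\frac F{3\ell^4},\qquad\varphi^{\mathsf T}K\varphi=\frac{b^{\mathsf T}Kb+2\kappa\|Kb\|^2}{\ell^2}.$$
Since $\ell^{-2}=1+\kappa$, the right side of (B.3) equals
$$\ell^{-2}\big[(1+\kappa)(A-F)-b^{\mathsf T}Kb-2\kappa\|Kb\|^2\big]+o(\varepsilon^4).$$
By Lemma 4, the bracket is $D(\ell)+o(\varepsilon^4)$. ∎

**Lemma 7 (Slow Phase).** *Start EM at a small iterate in the strip. As long as it remains in the strip, the first $O(\log(1/\varepsilon))$ steps move $\ell$ by $o(1)$ in total, and all later steps satisfy $\|u\|=O(\varepsilon)$ and (3.2).*

*Proof.* By Lemma 5, the iterates stay small and each step has $\Delta_0=O(\varepsilon^{2/3})$. This proves the first claim.

After $O(\log(1/\varepsilon))$ steps we have $\|u\|=O(\varepsilon)$, and hence $\Delta_0=O(\varepsilon^2)$. From then on, the derivative bounds give
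$$\|\Delta^{(t+1)}\|\le\varrho\|\Delta^{(t)}\|+O(\varepsilon)\,|\Delta_0^{(t)}|.$$
After another $O(\log(1/\varepsilon))$ steps, $\|\Delta\|=O(\varepsilon^3)$, and Lemma 6 gives $\Delta_0=O(\varepsilon^4)$. After a third such period, $\|\Delta\|=O(\varepsilon^5)$, and Lemma 6 gives (3.2). ∎

We now find the sign of the drift. Put $\kappa_*=(1-a^2)/a^2$. We have $a^4H^2+\gamma^2=\Theta(\varepsilon^4)$, and uniformly on the strip,
$$\frac{D(\ell)}{a^4H^2+\gamma^2}\longrightarrow\frac{\kappa(\alpha^2-1)-\kappa_*\alpha^2}{\alpha^2+1}.$$
For $\alpha=\infty$ the limit is read as $\kappa-\kappa_*$. The limit is positive for $\ell<\ell_\alpha$ and negative for $\ell>\ell_\alpha$. So, in the strip,
$$|\ell-\ell_\alpha|\ge\eta\quad\Longrightarrow\quad\mathrm{sign}(\ell_\alpha-\ell)\,D(\ell)=\Omega(\varepsilon^4).\tag{B.4}$$

*Proof of part 1.* Suppose that $\lambda$ is in the strip and $\|M(\lambda)-\lambda\|\le\varepsilon^5$. By Lemma 5, $\lambda$ is small and $\|u\|\le\|b\|+\varrho\|u\|+\varepsilon^5$, so $\|u\|=O(\varepsilon)$. Lemma 6 gives $D(\ell)=o(\varepsilon^4)$, and (B.4) gives $|\ell-\ell_\alpha|<\eta$. As $M$ is odd, every $\lambda$ with $\|M(\lambda)-\lambda\|\le\varepsilon^5$ has $|\ell|$ within $\eta$ of $\{0,\ell_\alpha,1\}$.

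The likelihood is bounded above. By Lemma 1, $\|M(\lambda)-\lambda\|\to0$ along every EM trajectory, and also along every sequence in the open cube that converges to a maximizer of $L$. Part 1 follows.

*Proof of part 2.* Let $B=\max(|\ell^{(0)}|,\ell_\alpha)$. We may assume that $B+4\eta<1$. Suppose that $|\ell|$ first exceeds $B+3\eta$ at time $t_3$. Let $t_1<t_3$ be the last earlier time with $|\ell|\le B+\eta$, and let $t_2>t_1$ be the first later time at which the next step does not decrease $|\ell|$.

Lemma 5 gives $|\ell^{(t_2)}|\le|\ell^{(t_1+1)}|\le B+\eta+O(\varepsilon)$, so $t_2<t_3$. It also shows that $\ell$ keeps its sign from $t_2$ to $t_3$, and we may take this sign to be positive. Then $\lambda^{(t_2)}$ is small, and the iterates at times $t_2\le t<t_3$ lie in the strip with $\ell>\ell_\alpha+\eta$. By Lemma 7 and (B.4), $\ell$ moves by $o(1)$ and then decreases. This contradicts the choice of $t_3$.

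*Proof of part 3.* The point $\mu$ is small and lies in the strip. After the initial period of Lemma 7, steps in $\ell$ have size $O(\varepsilon^4)$. They move toward $\ell_\alpha$ by $\Omega(\varepsilon^4)$ whenever $|\ell-\ell_\alpha|\ge\eta$.

If $\ell_\alpha>0$ and $\eta$ is small enough, the trajectory therefore never leaves the strip. After $O(\varepsilon^{-4})$ steps, $\ell$ stays within $2\eta$ of $\ell_\alpha$ and $\|u-\nu\|=O(\varepsilon)$. If $\ell_\alpha=0$, then $\ell$ enters $(0,\eta)$ within $O(\varepsilon^{-4})$ steps. Part 2, applied from that iterate, keeps $|\ell|\le5\eta$ afterwards. ∎

## C Proof of Theorem 5

### C.1 Upper Bound

Since $r$ decreases in $s$, we may take $s=\|\nu\|^2$. Put $m=a\nu$ and $\Sigma=\mathbb Eyy^{\mathsf T}$. Then $\|\Sigma\|\le2$ and $\|\Sigma-I\|_F\le s$.

A U-statistic of bounded order has variance $O(\sum_{k\ge1}\sigma_k^2/N^k)$ [Hoe48]. Here $\sigma_k^2$ bounds the second moment of the kernel when any $k$ arguments are kept and the others are averaged out.

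- For $U_2$, we have $\sigma_1^2=O(s)$ and $\sigma_2^2=O(n)$.
- For $U_3$, keeping one argument leaves $y^{\mathsf T}(\Sigma-I)m$ or $(m\cdot y')^2-\|m\|^2$, so $\sigma_1^2=O(s^2)$. Keeping two leaves $y^{\mathsf T}(\Sigma-I)y''$ or $y^{\mathsf T}(y'y'^{\mathsf T}-I)m$, so $\sigma_2^2=O(ns)$. Also $\sigma_3^2=O(n^2)$.
- For $U_4$, we have $\sigma_k^2=\sum_{i,j}(m_im_j)^{4-k}\Sigma_{ij}^k$. This is at most $2s^{4-k}$ for $k\le3$, and at most $n+1$ for $k=4$.

Thus $\operatorname{Var}U_2=O(\varepsilon^2/N)$, while $U_3$ and $U_4$ have variance $O(\varepsilon^4/N)$. It follows that
$$\mathcal E:=|U_2^2-U_4-a^4H^2|+|U_3-a^2H^2|$$
has expectation $O(\varepsilon^2/\sqrt N)$.

We claim that $|\hat a^2-a^2|\le2\mathcal E/(a^2H^2)$. If $U_3\ge a^2H^2/2$, this follows by dividing by $U_3$. Otherwise the right side exceeds $1$. Hence $\mathbb E|\hat a-a|=O(\varepsilon^2/(s^2\sqrt N))=O(r)$.

Finally, $\|b/\hat a-\nu\|\le4\|b-m\|+4|\hat a-a|$ and $\mathbb E\|b-m\|\le\sqrt\gamma$. ∎

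### C.2 Lower Bound

We give the estimator Gaussian observations $w_r=c_r\tau+\mathcal N(0,I_n)$, where the $c_r$ are independent signs with mean $a$. This can only help it. Indeed, $\mathrm{sign}(w_r)$ has the law of $y$ with $\nu_j=\mathrm{erf}(\tau_j/\sqrt2)$, and $x_0$ is an independent uniform sign. For $|\tau_j|\le1$ we have $\frac23|\tau_j|\le|\nu_j|\le\frac45|\tau_j|$.

For $a\in\{1/4,1/2\}$ put $v=4s/a^2$. We choose a prior on $\tau$ under which $(a,\nu)\in\Theta_n(s)$ and $s\le\|\tau\|^2\le1$, with probability at least $0.99$. Let $P_a$ be the resulting law of the data. Using the second moment method [IS03], we find one law $P_*$ within total variation $0.1$ of both $P_{1/4}$ and $P_{1/2}$. Every test between these two laws then errs with probability at least $0.4$ under one of them, which proves part 2.

Below, $c\in\{\pm1\}^N$ is the label vector, $d=c-a\mathbf1$, and primes denote independent copies.

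*Case $ns\le1$.* Here $N\le2c_0/s^2$. Take $\tau=\sqrt{v/2}\,(1,1,0,\dots,0)$ and $P_*=\mathcal N(a\tau,I_n)^{\otimes N}$, which does not depend on $a$. By Hoeffding's lemma,
$$1+\chi^2(P_a\|P_*)=\mathbb E\,e^{v\,d\cdot d'}\le e^{O(Nv^2)}=e^{O(c_0)}.$$

*Case $ns>1$.* Here $N\le2c_0(n/s^2)^{2/3}$. Let the $\tau_j$ be independent $\mathcal N(0,v/n)$. This prior has the required property for large $n$ and small $s$. Given $c$, the $n$ columns of the data are independent with law $\mathcal N(0,I_N+\frac vncc^{\mathsf T})$.

Under $P_*$, let the columns be independent $\mathcal N(0,S)$ with $S=I_N+\frac{a^2v}n\mathbf1\mathbf1^{\mathsf T}$. Again this does not depend on $a$. Put
$$\omega=\frac{Nv}n=O(c_0),\qquad X=[\,\mathbf1\ \ d\,],\qquad J=\begin{pmatrix}0&a\\a&1\end{pmatrix},\qquad E=\frac vnS^{-1/2}XJX^{\mathsf T}S^{-1/2}.$$
After whitening by $S$, a column has covariance $I+E$, and $\|E\|=O(\omega)<1$. Gaussian integration and Sylvester's determinant identity give
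$$1+\chi^2(P_a\|P_*)=\mathbb E\det(I_N-EE')^{-n/2}=\mathbb E\det\big(I_2-\omega^2JGJG^{\mathsf T}\big)^{-n/2},$$
where $G=X^{\mathsf T}S^{-1}X'/N$.

Since $\det(JGJG^{\mathsf T})\ge0$, the last determinant is at least $1-\omega^2\operatorname{tr}(JGJG^{\mathsf T})$. Let
$$\zeta=\frac{|\mathbf1\cdot d|+|\mathbf1\cdot d'|+|d\cdot d'|}N.$$
We have $S^{-1}=I-t\,\mathbf1\mathbf1^{\mathsf T}/N$ for some $t\in[0,1]$. So all entries of $G$ are bounded, and all except $G_{11}$ are $O(\zeta)$. Because $J_{11}=0$, the trace has no term in $G_{11}^2$, and it is therefore $O(\zeta)$. For small $c_0$ we obtain
$$1+\chi^2(P_a\|P_*)\le\mathbb E\exp\big(O(n\omega^2\zeta)\big).$$
The variable $\sqrt N\zeta$ has bounded subgaussian norm, and $n\omega^2/\sqrt N=N^{3/2}v^2/n=O(c_0^{3/2})$.

In both cases the divergence tends to zero with $c_0$, as required. ∎

## D Proof of Theorem 6

We check Lemma 1 and Appendices A and B for $y=c\nu+\mathcal N(0,I_n)$, now setting $F=0$ and $H=s$.

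*Lemma 1.* The complete-data gain is the KL divergence for the weight plus $\frac12\|u'-u\|^2$. The likelihood is again bounded above.

*Lemma 2.* The proof is unchanged, with $\mathbb E_0$ the standard Gaussian expectation.

*Lemma 4.* There are three changes.

- Now $\|y_r\|^2-n\lesssim\sqrt n$, so $g_r$ differs from $\gamma+b^r\cdot y_r$ by $\lesssim\varepsilon/\sqrt N$. This changes $\hat{\mathbb E}g^p$ by $O_P(\varepsilon^p/\sqrt N)$ and $\hat{\mathbb E}[g^2y]$ by $O_P(\varepsilon^3)$, both within the stated errors.
- The variable $W$ is Gaussian with variance $\|b\|^2$. Hence all the sums $\sum_jb_j^i\nu_j^{4-i}$ disappear from Step 1, which leaves the stated formulas with $F=0$ and $H=s$.
- The matrix $K$ has a diagonal, with entries $\lesssim\rho=o(\varepsilon)$. It contributes $o_P(\varepsilon^2)$ to $Kb$. Step 3 applies to the off-diagonal part, with the variance factor $1-\nu_j^2$ replaced by $1$.

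*Appendix B.* Since $\varphi=u$, the diagonal factor in $\partial u'/\partial u$ is the identity. The middle term on the right of (B.3) vanishes, in agreement with $F=0$. Nothing else changes. This proves the statement about EM.

The lower bound on the sample size was proved for Gaussian data in Appendix C.2. For the upper bound, apply a uniformly random rotation to the data. For large $n$, with probability at least $0.99$, no coordinate of the rotated mean carries more than a quarter of its squared norm. Taking signs then gives samples of $y$ from a binary model in $\Theta_n(4s/9)$. Part 1 of Theorem 5 and Markov's inequality finish the proof. ∎
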